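# On the prox-function factor in mirror descent for strongly convex problems with functional constraints in $\ell_p$ and Schatten norms

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Nonsmooth convex programs in many variables, including those whose unknown is a matrix, are often solved by subgradient methods. An inequality constraint can be handled by Polyak's switching between the objective and the constraint [1]. Mirror descent [2] fits the steps to a non-Euclidean norm, and restarts exploit strong convexity [3, 4]. These devices were combined in [5] and by Stonyakin, Alkousa and Titov [6].

Suppose that the objective and the constraint are $\mu$-strongly convex and that their subgradients are bounded by $M$. Theorem 3 and Remark 5 of [6] then give an $\varepsilon$-solution in $O(\Theta_0^2K)$ steps, where
$$K=\frac{M^2}{\mu\varepsilon}$$
and $\Theta_0^2$ bounds the prox-function on the unit ball. For the $\ell_p$ norm on $\mathbb R^n$ and the Schatten $p$-norm on $n\times n$ matrices, $1\le p\le2$, the best possible $\Theta_0^2$ has order
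$$m=\min\Big\{\frac p{p-1},\ \ln n\Big\}.$$

To our knowledge, $O(mK)$ is still the best published estimate in these norms, even without the constraint. The same factor appears in [3–5, 7], whereas the lower bound of [4] is Euclidean and has order $K$. More recent Euclidean work supplies dual certificates [8] and removes the need to know the parameters [9]. Other non-Euclidean estimates rest on different hypotheses, such as strong convexity relative to the prox-function [10], or a Euclidean Lipschitz bound together with strong convexity in $\ell_1$ [11].

This paper improves the estimate of [6] and determines the correct power of $m$.

First, we construct a deterministic method that needs
$$O\big((K+m^3)\,m^{3/4}\ln^{1/4}m\big)$$
oracle calls in every $\ell_p$ and Schatten $p$-norm with $1\le p\le2$ (Theorem 3). Up to a logarithm, $\Theta_0^2$ becomes $\Theta_0^{3/2}$ in the leading term. In particular, the dimension-free factor $(p-1)^{-1}$ becomes $(p-1)^{-3/4}$, and the factor $\ln n$ for the nuclear norm becomes $\ln^{3/4}n$. Slater's condition is not required.

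Second, we prove that deterministic methods need $\Omega\big(K(m/\ln m)^{3/4}\big)$ calls when $m$ is large and $m^3\le K\le n^{1/8}$ (Theorem 4). The two bounds differ by a factor $O(\ln m)$.

We use one assumption that [6] does not: the functions must be available, and strongly convex, on a ball around the solution, and not only on the underlying set $X$. The results concern oracle complexity. The absolute constants are large, and we make no claim about running times.

Several ingredients have known antecedents. Solving subproblems on small balls is the basis of [12]. The weighted norms below are those of Kosaki [13], and truncation by projections goes back to Cuculescu [14]. Tables of replaceable gradients come from incremental methods [15]. Our potential for such a table adapts second-order corrections and mixtures of step sizes [16–18]. The distance penalty follows [19]. The lower bound uses a resisting oracle [2], Riesz products and a vertex argument from discrepancy theory [20].

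Section 2 states the problem. Section 3 describes and analyses the auxiliary procedures. Section 4 combines them with restarts, and Section 5 proves the lower bound.

## 2. Problem statement and basic notions

Let $\mathbb S^n$, $n\ge8$, be the space of real symmetric matrices, with $\langle a,b\rangle=\operatorname{tr}ab$ and Schatten norms $\|\cdot\|_r$. Let $E\subset\mathbb S^n$ be a subspace whose orthogonal projection $\Pi$ increases no Schatten norm. Examples are:

- $\mathbb S^n$ itself;
- the diagonal matrices, which give $\ell_p^n$;
- the matrices $\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$, which give the Schatten norms of rectangular matrices;
- block-diagonal combinations of these, which include the group norms $\ell_p(\ell_2)$.

Fix $p\in[1,2]$ and let $1/p+1/q=1$. The dual of $(E,\|\cdot\|_p)$ is $(E,\|\cdot\|_q)$. All gradients are taken in $E$.

For a closed convex set $X\subset E$ and convex functions $f,g:E\to\mathbb R$, consider
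$$f(x)\to\min,\qquad g(x)\le0,\qquad x\in X. \tag{2.1}$$
Let $x_*$ be a solution and $f_*=f(x_*)$. A point $x\in X$ is an *$\varepsilon$-solution* if $f(x)\le f_*+\varepsilon$ and $g(x)\le\varepsilon$. The oracle returns the values and arbitrary subgradients of $f$ and $g$. Other computations are exact and are not counted.

**Assumption A.** We are given $x^0\in X$ and $R_0\ge\|x^0-x_*\|_p$. On the ball $U=\{x:\|x-x_*\|_p\le125R_0\}$, both functions are $\mu$-strongly convex for $\|\cdot\|_p$, and their subgradients have dual norm at most $M$.

If $q>\ln n$, replace $p$ by the exponent conjugate to $\ln n$. The norm decreases by a factor of at most $e$, so $\mu$ and $R_0$ remain valid and $M$ becomes $eM$. **From now on $q=m$**, and $U$ contains the ball of radius $45R_0$ about $x_*$.

We use the matrix inequalities of Hölder, von Neumann, Weyl and Löwner–Heinz. We also use $\operatorname{tr}\varphi(A)\ge\sum_i\varphi(A_{ii})$ for convex $\varphi$ (see [21]). Three further facts are needed.

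**(F1)** For $r\ge2$ and arbitrary real matrices,
$$\|A+H\|_r^2\le\|A\|_r^2+D(\|\cdot\|_r^2)(A)[H]+(r-1)\|H\|_r^2 .$$
Dually, $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex [22].

**(F2)** If $b\succ0$, $\vartheta\in[0,1]$, $r_0,r_1\ge1$ and $1/r=(1-\vartheta)/r_0+\vartheta/r_1$, then
$$\|Ab^\vartheta\|_r\le\|A\|_{r_0}^{1-\vartheta}\|Ab\|_{r_1}^\vartheta .$$
This is the three lines theorem for Schatten norms [23], applied to $z\mapsto Ab^z$.

**(F3)** Let $\varphi\in C^2$ satisfy $\varphi'=\psi^k$, where $k\ge2$ and $\psi\ge0$ is nondecreasing and 1-Lipschitz. Along a smooth curve $A(t)\in\mathbb S^n$,
$$(\operatorname{tr}\varphi(A))''\le\operatorname{tr}\psi(A)^kA''+k\operatorname{tr}\psi(A)^{k-1}(A')^2 .$$
This follows from the Daleckii–Krein formula [21], because the divided difference of $\varphi'$ at $a,b$ is at most $\frac k2\big(\psi(a)^{k-1}+\psi(b)^{k-1}\big)$.

The method works in stages. A stage starts from a point of $X$ within distance $R\le R_0$ of $x_*$. We translate this point to the origin, so that $\|x_*\|_p\le R$, and set $\Delta=\mu R^2/8$. The stage keeps a record value $\bar f$, initially $+\infty$.

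A *call at $x$*, where $\|x\|_p\le22R$, consists of the following operations.

1. Find a nearest point $y\in X$ to $x$.
2. If $g(y)\le\Delta$ and $f(y)<\bar f$, set $\bar f=f(y)$ and make $y$ the record point.
3. Return a subgradient $s$ at $x$ of
$$F=\max\{f-\bar f+\Delta,\ g\}+M\operatorname{dist}(\cdot,X).$$

Both $x$ and $y$ lie in $U$. A call uses the oracle twice, and $\|s\|_q\le2M$. We say that the stage *fails* if $\bar f>f_*+\Delta$ at its end. Otherwise its record point is a $\Delta$-solution.

**Lemma 1.** *Suppose that the stage fails. Then every call satisfies $\langle s,x-x_*\rangle\ge\Delta$. For any calls $(x_0,s_0),\dots,(x_N,s_N)$ listed in chronological order, with $s_{-1}=0$,*
$$\sum_{k=0}^N\langle s_k-s_{k-1},x_k-x_*\rangle\ge\frac\mu2\sum_{k=1}^N\|x_k-x_{k-1}\|_p^2. \tag{2.2}$$

*Proof.* At each call, $F(x)\ge\max\{f(y)-\bar f+\Delta,g(y)\}\ge\Delta$ and $F(x_*)\le0$. This gives the first claim.

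The functions $F_k$ of the listed calls are $\mu$-strongly convex on $U$, and $F_k\le F_{k+1}$. Hence
$$\langle s_k,x_k-x_{k+1}\rangle\ge F_k(x_k)-F_{k+1}(x_{k+1})+\tfrac\mu2\|x_{k+1}-x_k\|_p^2 .$$
Sum over $k<N$, add $\langle s_N,x_N-x_*\rangle\ge F_N(x_N)$, and use $F_0(x_0)\ge0$. ∎

## 3. Auxiliary mirror descent algorithms and their estimates

We use two procedures. The first explores a small neighbourhood of a centre and returns a bounded linear functional that separates the centre from $x_*$, on average over the rounds. The second chooses the centres, using (2.2), so that this separation cannot persist.

### 3.1. Local descent

Let $\mathcal N$ be a norm on $E$ with differentiable square such that
$$\mathcal N(\theta)\le2\|\theta\|_q,\qquad \mathcal N^2(\theta+h)\le\mathcal N^2(\theta)+\langle\nabla\mathcal N^2(\theta),h\rangle+\kappa\|h\|_q^2. \tag{3.1}$$

**Algorithm 1** (descent with centre $z$, radius $\rho\le R$ and norm $\mathcal N$).

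1. Set $\Omega(\theta)=\rho\sqrt{1+\mathcal N^2(\theta)}$, $\eta=\Delta/(4\rho\kappa M^2)$ and $\theta=0$.
2. Repeat $J=\lceil8\kappa M^2\rho^2/\Delta^2\rceil$ times: make a call at $z-\nabla\Omega(\theta)$, receive $s$, and set $\theta\leftarrow\theta+\eta s$.
3. Return $\theta$.

All calls are made within distance $2\rho$ of $z$.

**Lemma 2.** *If $\|z\|_p\le20R$ and the stage fails, the output satisfies $\langle\theta,z-x_*\rangle>\rho\mathcal N(\theta)$.*

*Proof.* Concavity of the square root and (3.1) give
$$\Omega(\theta+\eta s)\le\Omega(\theta)+\eta\langle\nabla\Omega(\theta),s\rangle+\eta\Delta/2 .$$
By Lemma 1, $\eta\langle s,z-x_*\rangle\ge\eta\Delta/2+\Omega(\theta+\eta s)-\Omega(\theta)$. Sum these inequalities and use $J\eta\Delta/2\ge\rho=\Omega(0)$. ∎

In the rest of this section $q$ exceeds a sufficiently large absolute constant. We will use a weighted norm with $\kappa=O(\ln q)$. Its unit vectors can have large $q$-norm, so the output must be truncated. The next two lemmas control the part that is removed.

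**Lemma 3.** *Let $\pi\succ0$, $\operatorname{tr}\pi=1$, $\lambda\ge3$ and $1/r=1/\lambda+1/q$. For every matrix $\theta$ there is an orthogonal projection $P$ of $\mathbb R^n$ with*
$$\operatorname{tr}\pi P\le e^{-\lambda},\qquad\|\theta(I-P)\|_q\le6\|\theta\pi^{1/\lambda}\|_r .$$

*Proof.* We may assume $\|\theta\pi^{1/\lambda}\|_r=1$. The polar decomposition gives $\theta\pi^{1/\lambda}=O\sigma^{1/r}$, where $O$ is orthogonal, $\sigma\succeq0$ and $\operatorname{tr}\sigma=1$. Put $\tilde\pi=\pi+e^{-\lambda}\sigma$. Then
$$\theta=\big(O\sigma^{1/q}\big)\big(\sigma^{1/\lambda}\tilde\pi^{-1/\lambda}\big)\big(\tilde\pi^{1/\lambda}\pi^{-1/\lambda}\big).$$
The first factor has $q$-norm 1. The second has operator norm at most $e$, since $\sigma^{2/\lambda}\preceq e^2\tilde\pi^{2/\lambda}$. The Gram matrix of the third is $W^{-1}$, where $W=\pi^{1/\lambda}\tilde\pi^{-2/\lambda}\pi^{1/\lambda}\preceq I$.

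Let $P$ be the spectral projection of $W$ for the eigenvalues below $1/4$. Then $\|\theta(I-P)\|_q\le2e$ and $P\preceq\frac43(I-W)$.

Put $\alpha=2/\lambda$ and apply $x^{1+\alpha}y^{-\alpha}\ge(1+\alpha)x-\alpha y$ to pairs of eigenvalues of $\pi$ and $\tilde\pi$. This gives
$$\operatorname{tr}\pi W=\operatorname{tr}\pi^{1+\alpha}\tilde\pi^{-\alpha}\ge1-\alpha e^{-\lambda}.$$
Hence $\operatorname{tr}\pi P\le\frac43\alpha e^{-\lambda}\le e^{-\lambda}$. ∎

**Lemma 4.** *Let $a\succ0$, $Y\succeq0$, $0<\lambda\le q$ and $y=\lambda/(16q)$. If $\|Y\|_q\le y$ and $\operatorname{tr}Ya^{q-1}\le ye^{-\lambda/4}$, then*
$$\operatorname{tr}(a+Y)^q\le\operatorname{tr}a^q+e^{-\lambda/20}.$$

*Proof.* Assume $Y\ne0$. Put $b=a+tY$, $\omega(t)=y^{-1}\operatorname{tr}Yb^{q-1}$ and $\vartheta=\frac{q-2}{q-1}$. Hölder's inequality and (F2), with $r_0=2q$ and $r_1=2$, give
$$\operatorname{tr}Y^2b^{q-2}\le\|Y\|_q\,\|Y^{1/2}b^{(q-2)/2}\|_{2p}^2\le\|Y\|_q^{2-\vartheta}(y\omega)^\vartheta\le y^2\omega^\vartheta .$$
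By (F3), $\omega'\le(q-1)y\omega^\vartheta$, that is, $(\omega^{1/(q-1)})'\le y$. For $t\in[0,1]$ it follows that
$$\omega(t)^{1/(q-1)}\le e^{-\lambda/(4q)}+\frac\lambda{16q}\le1-\frac\lambda{8q}.$$
Thus $\omega(t)\le e^{-\lambda/10}$. The trace increases by $qy\int_0^1\omega\,dt\le\frac\lambda{16}e^{-\lambda/10}\le e^{-\lambda/20}$. ∎

Put $\lambda_j=60\cdot16^j\ln q$ and $1/r_j=1/\lambda_j+1/q$. Let $j_*$ be the first index with $\lambda_{j_*}\ge q$. For $\pi$ as in Lemma 3 define
$$\mathcal N_\pi^2(\theta)=\sum_{0\le j<j_*}64^{-j}\|\theta\pi^{1/\lambda_j}\|_{r_j}^2+64^{-j_*}\|\theta\|_q^2 .$$
We have $2\le r_j\le\lambda_j$ and $\|h\pi^{1/\lambda_j}\|_{r_j}\le\|h\|_q$. By (F1), this norm satisfies (3.1) with $\kappa=2\lambda_0$.

**Algorithm 2** (truncated local descent). Start with $a_0=(2n)^{-1/q}I$ and $\gamma=\lambda_0/(3456q)$. In round $k$, given a centre $z_{k-1}$, do the following.

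1. Set
$$\pi=\frac12\Big(\frac{a_{k-1}^q}{\operatorname{tr}a_{k-1}^q}+\frac{|z_{k-1}|^p}{\operatorname{tr}|z_{k-1}|^p}\Big).$$
If $z_{k-1}=0$, use the first summand twice.
2. Run Algorithm 1 with $z_{k-1}$, $\rho$ and $\mathcal N_\pi$. Rescale its output so that $\mathcal N_\pi(\theta)=1$. If the output is zero, end the stage, which has then succeeded by Lemma 2.
3. For $j<j_*$ take $P_j$ from Lemma 3 with $\lambda=\lambda_j$. Put $P_{j_*}=0$ and $\theta_j=P_j\theta P_j$.
4. Set $a_k=a_{k-1}+\gamma\sum_{j<j_*}|\theta_j-\theta_{j+1}|$ and return $G_k=\Pi(\theta-\theta_0)$.

**Theorem 1.** *Algorithm 2 returns $\|G_k\|_q\le12$. If it runs for $N\le q^2$ rounds with $\|z_{k-1}\|_p\le20R$ and the stage fails, then*
$$\sum_{k=1}^N\langle G_k,z_{k-1}-x_*\rangle\ge N\rho-\frac{60qR}{\ln q}. \tag{3.2}$$

*Proof.* 1) Fix a round. The normalization gives $\|\theta\|_q\le8^{j_*}\le q$. Since $\theta-\theta_j=\theta(I-P_j)+(I-P_j)\theta P_j$, Lemma 3 gives
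$$\|\theta-\theta_j\|_q\le12\cdot8^j\qquad(j\le j_*).$$
Hence $\|G_k\|_q\le12$, and $Y_j=|\theta_j-\theta_{j+1}|$ satisfies $\|Y_j\|_q\le108\cdot8^j$.

Let $v$ be $z_{k-1}$ or $a_{k-1}^{q-1}$. Then $|v|^p\preceq2\|v\|_p^p\,\pi$, so
$$\|P_jv\|_p\le\big\|P_j|v|^{p/2}\big\|_2\,\|v\|_p^{1-p/2}\le\sqrt2\,e^{-\lambda_j/2}\|v\|_p. \tag{3.3}$$

2) We show by induction that $\operatorname{tr}a_k^q\le\frac12+kq^{-3}\le1$. Write $a=a_{k-1}$. By (3.3),
$$\operatorname{tr}Y_ja^{q-1}\le\|(\theta_j-\theta_{j+1})a^{q-1}\|_1\le3qe^{-\lambda_j/2}\le108\cdot8^je^{-\lambda_j/4}.$$
Also $2^{j+1}\gamma\cdot108\cdot8^j=\lambda_j/(16q)$. Lemma 4 therefore applies to $Y=2^{j+1}\gamma Y_j$, and bounds the increase of the trace by $e^{-\lambda_j/20}\le q^{-3}$.

The matrix $a_k$ is a convex combination of $a$ and the matrices $a+2^{j+1}\gamma Y_j$. Convexity of $\operatorname{tr}(\cdot)^q$ completes the induction.

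3) Let $D_k$ be the matrix $\theta_0$ of round $k$. Then $\pm D_k\preceq(a_k-a_{k-1})/\gamma$, so
$$\sum_k|\langle D_k,x_*\rangle|\le\frac{\langle a_N,|x_*|\rangle}\gamma\le\frac R\gamma\le\frac{58qR}{\ln q}.$$
By (3.3), $\sum_k|\langle D_k,z_{k-1}\rangle|\le20\sqrt2\,Nq^{-29}R\le R$.

Since $z_{k-1}-x_*\in E$, Lemma 2 gives $\langle G_k+D_k,z_{k-1}-x_*\rangle>\rho$. Summation proves (3.2). ∎

### 3.2. Descent with a table of subgradients

A table has entries $S_1,\dots,S_B\in E$, initially zero. In a *sweep*, the entries are replaced one after another by arbitrary elements of $q$-norm at most $L$. Before each replacement we must choose a point $x$. Ordinary mirror descent has regret of order $\sqrt N$ over $N$ sweeps. The following potential removes this factor.

Put $c=20q$, $\beta=1/(L\sqrt{cB})$ and $\sigma_b=\beta S_b$. Define
$$\theta=\sum_b\sigma_b,\qquad V=c\sum_b\sigma_b^2,\qquad A_w=w\theta-w^2V,$$
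$$\varphi(t)=(1+t_+^{2q})^{1/(2q)}-1,\qquad\Phi=\Big(1+\int_{\mathbb R}\operatorname{tr}\varphi(A_w)\,\frac{dw}{|w|^{q+1}}\Big)^{1/q}.$$

We have $\varphi'=\psi^{2q-1}$ with $\psi(t)=t_+(1+t_+^{2q})^{-1/(2q)}$. The function $\psi$ is nondecreasing and 1-Lipschitz, and $0\le\psi\le\min\{t_+,1\}$. In particular, $\psi^{2q}\le2q\varphi$.

On bounded sets of tables, $\operatorname{tr}\varphi(A_w)$ and its first two derivatives in the entries are $O(\min\{|w|^{2q},w^4\})$. We may therefore differentiate twice under the integral.

**Algorithm 3.** Before entry $b$ is replaced, choose $x=-5R\,\nabla_{\sigma_b}\Phi$.

**Theorem 2.** *Suppose there are $N+1\le2^q$ sweeps and $B\ge200q(N+1)$. All points of Algorithm 3 satisfy $\|x\|_p\le20R$. For every $u\in E$ with $\|u\|_p\le R$,*
$$\sum_{\text{replacements}}\langle S_b^{\rm new}-S_b^{\rm old},x-u\rangle\le45RL\sqrt{qB}. \tag{3.4}$$

*Proof.* 1) We first show that
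$$\|\theta\|_q\le5\Phi. \tag{3.5}$$
Work in an eigenbasis of $\theta$. If $\theta_{ii}^2>16V_{ii}$, then $\varphi((A_w)_{ii})\ge\varphi(2)\ge1$ whenever $w\theta_{ii}\in[3,4]$. Such an index contributes at least $4^{-q-1}|\theta_{ii}|^q\ge(|\theta_{ii}|/5)^q$ to the integral.

Over the remaining indices, $\sum|\theta_{ii}|^q\le4^q\|V\|_{q/2}^{q/2}\le4^q$. This proves (3.5).

2) For integers $1\le j\le l\le4$ and any matrix $Z$,
$$\int|w|^{l-q-1}\big|\operatorname{tr}\psi(A_w)^{2q-j}Z\big|\,dw\le(2q+1)\,\Phi^{q-l}\|Z\|_{q/l}. \tag{3.6}$$
To prove this, note that for $\psi\in[0,1]$ and $v\ge0$,
$$\psi^{2q-j}v^l\le\psi^{2q}+\min\{v^{2q},v^l\}.$$
This is clear if $v^l\le\psi^j$ or $v\ge1$, and in the remaining case $\psi<v<1$.

Apply von Neumann's inequality and take $v=|w|Z_i^{1/l}$, where $Z_i$ are the singular values of $Z$. Since $2/q+2/(q-l)\le1$, the left side of (3.6) is at most $2q\Phi^q+\|Z\|_{q/l}^{q/l}$. By homogeneity we may take $\|Z\|_{q/l}=\Phi^l$, which gives (3.6).

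3) Move $\sigma_b$ along a line with direction $h$, and put $Z=c(\sigma_bh+h\sigma_b)$. Then
$$A_w'=wh-w^2Z,\qquad A_w''=-2cw^2h^2,\qquad\|Z\|_{q/2}\le2\sqrt{c/B}\,\|h\|_q .$$
By (3.6) and $\Phi\ge1$,
$$|\Phi'|\le\tfrac{2q+1}q\big(\|h\|_q+\|Z\|_{q/2}\big)\le4\|h\|_q .$$
Hence $\|x\|_p\le20R$.

4) Write $\psi$ for $\psi(A_w)$. By (F3),
$$(\Phi^q)''\le\int\Big[4q\operatorname{tr}\psi^{2q-2}(w^2h^2+w^4Z^2)-40qw^2\operatorname{tr}\psi^{2q-1}h^2\Big]\frac{dw}{|w|^{q+1}}.$$
In the first term containing $h^2$, use $\psi^{2q-2}\le10\psi^{2q-1}+\min\{\psi,\frac1{10}\}^{2q-2}$. The first summand cancels the negative term.

Let $\theta_i$ and $h_i$ denote singular values in decreasing order. Since $A_w\preceq w\theta$, the inequalities of Weyl and von Neumann bound the contribution of the second summand by $4q$ times
$$\sum_ih_i^2\int|w|^{1-q}\min\{|w|\theta_i,\tfrac1{10}\}^{2q-2}dw\le10^{-q}\sum_i\theta_i^{q-2}h_i^2\le2^{-q}\Phi^{q-2}\|h\|_q^2 .$$
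The last step uses (3.5). The term containing $Z^2$ is bounded by (3.6) with $j=2$ and $l=4$. Since $\Phi''\le(\Phi^q)''/(q\Phi^{q-1})$, we obtain
$$\Phi''\le4\cdot2^{-q}\|h\|_q^2+12q\|Z\|_{q/2}^2 .$$

5) Along a replacement, $\|h\|_q^2\le4/(cB)$ and $\|Z\|_{q/2}\le4/B$. Thus $\Phi''\le2^{-q}/B+192q/B^2$. The Taylor remainders of all $(N+1)B$ replacements sum to at most 1.

Initially $\Phi=1$, so $\sum\langle h,x\rangle\le5R(2-\Phi_{\rm end})$. By (3.5), $-\sum\langle h,u\rangle=-\langle\theta_{\rm end},u\rangle\le5R\Phi_{\rm end}$. Add these inequalities and divide by $\beta$. Since $10\sqrt{20}<45$, this gives (3.4). ∎

## 4. Restarts and the complexity estimate for strongly convex problems

For a stage of radius $R$ set
$$N=\Big\lceil\Big(\frac q{\ln q}\Big)^{5/4}\Big\rceil,\qquad\rho=\frac{120qR}{N\ln q},\qquad H=\frac{576}{\mu\rho},$$
$$L=2HM+12N,\qquad B=\Big\lceil\frac{3L^2\ln^2q}q\Big\rceil+200q(N+1).$$
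Fix an absolute constant $q_0$ so large that, for $q\ge q_0$, the results of Section 3 apply and $\rho\le R$.

**Algorithm 4.** Starting from $x^0$, perform stages with $R=R_0,R_0/2,R_0/4,\dots$. Each later stage starts at the record point of the preceding one. Return the record point of the first stage with $\mu R^2/8\le\varepsilon$.

If $q<q_0$, a stage is Algorithm 1 with $z=0$, $\rho=R$, $\mathcal N=\|\cdot\|_q$ and $\kappa=q$. Otherwise initialize Algorithms 2 and 3, and for $k=0,\dots,N$ do the following.

1. If $k\ge1$, obtain $G_k$ from Algorithm 2 with centre $z_{k-1}$.
2. For $b=1,\dots,B$, take the point $x_k^b$ of Algorithm 3 and make a call there, receiving $s_k^b$. Replace $S_b$ by $Hs_k^b+G_1+\dots+G_k$.
3. Set $z_k=\frac1B\sum_bx_k^b$.

**Theorem 3.** *Let $1\le p\le2$, let Assumption A hold, and let $0<\varepsilon\le\mu R_0^2$. Algorithm 4 returns an $\varepsilon$-solution $\hat x$ of (2.1) with $\|\hat x-x_*\|_p^2\le2\varepsilon/\mu$. It makes at most*
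$$C\Big(\frac{M^2}{\mu\varepsilon}+m^3\Big)m^{3/4}\ln^{1/4}m$$
*oracle calls, where $C$ is an absolute constant.*

*Proof.* 1) We show that no stage fails. For $q<q_0$, failure and Lemma 2 would give $-\langle\theta,x_*\rangle>R\|\theta\|_q$, which is impossible.

Let $q\ge q_0$ and suppose that the stage fails. The table entries have norm at most $L$, so Theorem 2 applies. Apply (2.2) to the calls belonging to each index $b$, and average over $b$. Convexity of the squared norm and (3.4) give
$$\sum_{k=1}^N\Big[\langle G_k,z_k-x_*\rangle+\frac{H\mu}2\|z_k-z_{k-1}\|_p^2\Big]\le45RL\sqrt{q/B}\le\frac{N\rho}4 .$$
Since $\|G_k\|_q\le12$,
$$\langle G_k,z_{k-1}-z_k\rangle\le\frac{H\mu}2\|z_k-z_{k-1}\|_p^2+\frac{72}{H\mu},$$
and the last term equals $\rho/8$. Hence $\sum_k\langle G_k,z_{k-1}-x_*\rangle\le3N\rho/8$. By Theorem 1 the same sum is at least $N\rho/2$, a contradiction.

2) On $X\cap U$, the function $\max\{f-f_*,g\}$ is $\mu$-strongly convex and nonnegative, and it vanishes at $x_*$. A $\Delta$-solution $y\in U$ therefore satisfies $\frac\mu2\|y-x_*\|_p^2\le\Delta$, in the original norm as well. Thus $\|y-x_*\|_p\le R/2$, and the next stage starts correctly. This also proves the claims about $\hat x$.

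3) Put $K_R=M^2/(\mu R)^2$. For $q<q_0$ a stage costs $O(K_R)$ calls. For $q\ge q_0$ it costs $NJ+(N+1)B$ calls. Since $\rho/R\asymp(\ln q/q)^{1/4}$,
$$NJ=O\big(K_Rq^{3/4}\ln^{1/4}q+N\big),\qquad(N+1)B=O\big(K_Rq^{3/4}\ln^{1/4}q+q^{7/2}\big).$$
Strong convexity on $U$ gives $K_{R_0}\ge1$. The number $K_R$ is multiplied by 4 at each restart and is at most $K$ in the last stage. The first terms therefore sum to $O(Kq^{3/4}\ln^{1/4}q)$.

The term $q^{7/2}$ is absorbed once $K_R\ge q^3$. The $O(\ln q)$ earlier stages contribute $O(q^{7/2}\ln q)=O(q^{15/4})$. ∎

**Remark 1.** The objective in [6] is $f=\max_if_i$, where the gradients $\nabla f_i$ are $L_f$-Lipschitz. Suppose that $f$ and $g$ are strongly convex on $U$, and let $M_*$ bound the Lipschitz constant of $g$ and the dual norms of all $\nabla f_i(x_*)$. A stage of radius $R$ only uses points within $O(R)$ of $x_*$, so it can be run with $M=O(M_*+L_fR)$. With $\hat p$ stages, the total cost is
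$$O\Big(\Big[\frac{M_*^2}{\mu\varepsilon}+\Big(m^3+\frac{L_f^2}{\mu^2}\Big)\hat p\Big]m^{3/4}\ln^{1/4}m\Big).$$
Since $\hat p$ is logarithmic in $1/\varepsilon$, the leading term improves for this class too.

**Remark 2.** A better prox-function in [6] cannot give this gain when $E$ contains the diagonal matrices. Average $2^{\lfloor m\rfloor}$ coordinate vectors along a binary tree. At each level the averaged points are at least $1/2$ apart, so the mean value of a 1-strongly convex function drops by at least $1/32$. Its range on the unit ball is therefore at least $\lfloor m\rfloor/32$.

## 5. On the optimality of the estimate

**Theorem 4.** *There are absolute constants $c,C,m_0>0$ with the following property. Let $1\le p\le2$, let $E$ contain the diagonal matrices, and suppose that $m\ge m_0$ and $m^3\le K\le n^{1/8}$. Any deterministic method that finds an $\varepsilon$-solution of every problem satisfying Assumption A needs, in the worst case, at least*
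$$cK\,(m/\ln m)^{3/4}$$
*oracle calls. This holds already for $X=E$, $R_0=C\sqrt{\varepsilon/\mu}$ and an inactive constraint.*

The auxiliary notation in this section is independent of Sections 3 and 4. The *midpoint gap* of a function at two points is the mean of its two values minus its value at the midpoint.

**Lemma 5.** *Let $h_i$ be 1-strongly convex for a norm $|\cdot|_i$. Consider two points $(\lambda,y)$ and $(\lambda',y')$ of the set $\{\lambda\ge0,\ \sum\lambda_i\le1,\ |y_i|_i\le b\lambda_i\}$. There is $\mathcal E\ge0$ such that the midpoint gap of $\sum_i\lambda_ih_i(y_i/\lambda_i)$ is at least $\mathcal E^2/8$ and*
$$\sum_i|y_i-y_i'|_i\le\mathcal E+b\|\lambda-\lambda'\|_1 .$$

*Proof.* Read $0/0$ as zero. Put $e_i=|y_i/\lambda_i-y_i'/\lambda_i'|_i$ and $\mathcal E=\sum_i\min\{\lambda_i,\lambda_i'\}e_i$. The second claim is the triangle inequality. The gap of term $i$ is at least
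$$\frac{\lambda_i\lambda_i'}{4(\lambda_i+\lambda_i')}e_i^2\ge\tfrac18\min\{\lambda_i,\lambda_i'\}e_i^2 ,$$
and the Cauchy–Schwarz inequality gives the first claim. ∎

*Proof of Theorem 4.* 1) **Parameters.** As in Section 2, take $q=m$ at the cost of absolute factors. Use the normalized trace $\tau=\operatorname{tr}/n$ in all norms and pairings, and write $\|\cdot\|=\|\cdot\|_p$. Diagonal matrices are regarded as functions on $n$ equally likely points. By (F1), $d(x)=\frac m2\|x\|^2$ is 1-strongly convex.

By rescaling arguments and values, it suffices to treat $\varepsilon=1/5$ and $M\asymp\sqrt K$, with $\mu$ and $R_0$ absolute constants and subgradients bounded by $3M$. Set
$$\ell=\ln m,\qquad\rho=\frac{(m\ell)^{-1/4}}{11},\qquad h=20\rho^2\ell,\qquad D=\frac m\ell,\qquad\delta=\frac2{M\rho},$$
$$P=\Big\lfloor\frac1{8\rho\sqrt\ell}\Big\rfloor,\qquad S=\Big\lfloor\frac m{8\delta^2}\Big\rfloor,\qquad T=PS,\qquad R=P\rho .$$
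For large $m$ we have $h\le\frac14$, $\delta D\le1$, $R^2\ell\le\frac1{64}$, $T\le n^{1/4}$ and $T\asymp K(m/\ell)^{3/4}$.

Divide $0,\dots,T-1$ into consecutive *phases* $I_1,\dots,I_P$ of length $S$, and put $I_{P+1}=\{T\}$. Let $t_j$ be the first index of $I_j$. Divide each phase into *segments* of at most $\delta^{-2}$ consecutive indices, with $\{t_j\}$ a segment by itself. At most $m^2$ segments are needed in total.

Assign to the first $P$ phases disjoint blocks of $\lfloor n/P\rfloor$ coordinates. Let $c_0$ be constant with $\tau$-mass $\rho$ on each block, and zero elsewhere. At step $t\in I_j$ the oracle will choose $v_t\in E$ and a function $u_t$ supported on block $j$, with $|u_t|\le1$. It then sets
$$c_{t+1}=c_t(1-\delta_tu_t),\qquad\delta_t=\frac1{M\tau(c_tu_t^2)} .$$

2) **The function.** Let $\lambda$ be a probability vector on $\{0,\dots,T\}$ and put $c(\lambda)=\sum\lambda_tc_t$. Let $\nu_j$ and $\omega_\sigma$ be the masses of phase $j$ and segment $\sigma$. For $t\in\sigma$ put $\Lambda_t^\sigma=\sum_{r\in\sigma,\,r>t}\lambda_r$.

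For $j\le P$, let $y_j$ range over
$$V_j=\{y\in E:\langle v_r,y\rangle=0\text{ for all }r<t_j\},\qquad\|y_j\|\le4\rho\lambda_{t_j}.$$

Let $\chi$ be a differentiable function on the simplex with $k=\lfloor m^2\rfloor$ vertices that is 1-strongly convex in $\ell_1$ and satisfies $0\le\chi\le8\ell$ and $0\le\partial_i\chi\le16\ell$. The function $\frac{e^2\ln k}2\|\cdot\|_{1+1/\ln k}^2$ will do. We pad $\nu$ and $\omega$ with zeros. Norms of these weight vectors and of $\Lambda^\sigma$ are the usual unnormalized ones.

With $z=x-c(\lambda)-\sum_jy_j$, define $f(x)=\min_{\lambda,y}Q(x,\lambda,y)$, where
$$Q=d(z)+\sum_j\frac{d(y_j)}{\lambda_{t_j}}+R^2\chi(\nu)+\rho^2\Big[\chi(\omega)+\sum_\sigma\frac{\delta^2\|\Lambda^\sigma\|_2^2}{2\omega_\sigma}\Big]-\frac{\lambda_T}2+\sum_{j\le P}(A_j+B_j),$$
$$A_j=\max_\alpha\sum_{t\in I_j}\alpha_t\Big(M\langle u_t,x\rangle+\sum_{i>j}\nu_i\Big),\qquad B_j=\max_\kappa\,M\sum_{t\in I_j}\kappa_t\langle u_t,x-c(\lambda)\rangle .$$
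Within each phase, the multipliers satisfy
$$\alpha\ge0,\quad\sum\alpha_t\le1,\qquad0\le\kappa_t\le h,\quad\sum\kappa_t\le Dh,\quad\Big|\sum_{t\le r}\kappa_tu_t\Big|\le1\ \text{ for all }r .$$

We also write each term containing $\Lambda^\sigma$ as
$$\max_{\xi\in[0,1]^\sigma}\delta^2\big(\xi\cdot\Lambda^\sigma-\tfrac12\omega_\sigma\|\xi\|_2^2\big).$$
For fixed $\xi$ this is linear in $\lambda$, with coefficients in $[-\frac12,1]$. Thus $Q$ is the maximum over $(\alpha,\kappa,\xi)$ of a continuous convex–concave function $\mathcal L$.

3) **The oracle.** Let $x_t$ be the query at step $t\in I_j$. Restrict $\lambda$ to indices at most $t$, and restrict $\alpha$ and $\kappa$ to indices below $t$. The resulting minimax problem at $x_t$ involves only objects already chosen, and its domains are compact and convex. Take a saddle point, and put
$$v_t=\nabla d(z),\qquad w=\sum_{r\in I_j,\,r<t}\kappa_ru_r .$$

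Let $s$ be the first index of the segment containing $t$. Choose $u_t$ as a vertex of the polytope of functions $u$ on block $j$ that satisfy $|u|\le1$, vanish where $|w|>\frac12$, and obey
$$u\perp x_r,\ c_r\quad(r\le t),\qquad c_tu\perp c_t,\ v_r,\ c_r/c_s\quad(r\le t),\qquad c_tu\perp u_r,\ u_ru_{r'}\quad(r,r'<t).$$
There are at most $7T^2$ equations. Hence $|u_t|=1$ on all but at most $7T^2$ of the block coordinates where $|w|\le\frac12$.

We check inductively that $\delta_t\le\delta$. Let $\bar c_t$ be the restriction of $c_t$ to block $j$. It is positive and has mass $\rho$. Each increment is orthogonal to the current function, so
$$\tau(\bar c_t^2)\le2P\rho^2(1+\delta^2)^S\le\rho^2e^{m/4}. \tag{5.1}$$
By the Cauchy–Schwarz inequality and $e^m\le n$, any $7T^2$ coordinates carry mass at most $\rho/4$.

For $r<r'<t$ in $I_j$, the orthogonality conditions give
$$\tau(c_tu_ru_{r'})=\tau(c_{r'+1}u_ru_{r'})=-\delta_{r'}\tau(c_{r'}u_ru_{r'}^2),$$
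which is at most $\delta\rho$ in absolute value. Therefore $\tau(c_tw^2)\le\rho h^2(D+\delta D^2)\le2\rho Dh^2$. The set $\{|w|>\frac12\}$ thus has mass at most $8\rho Dh^2\le\rho/4$. It follows that $\tau(c_tu_t^2)\ge\rho/2$, and so $\delta_t\le\delta$.

The construction ensures that
$$M\langle u_t,c_r\rangle=\begin{cases}0,&r\le t,\\-1,&r>t,\end{cases}\qquad\langle v_t,c_r\rangle=\langle v_t,c_t\rangle\quad(r>t). \tag{5.2}$$

Extend the saddle multipliers as follows. Choose $\alpha_t$ so that the $\alpha$'s of phase $j$ sum to 1. Put $\kappa_t=h$ if the earlier $\kappa$'s of this phase sum to at most $(D-1)h$, and $\kappa_t=0$ otherwise. Set all later $\alpha$'s and $\kappa$'s to zero. These multipliers are feasible.

The oracle returns the saddle value and
$$s_t=v_t+M\sum_{r\le t}(\alpha_r+\kappa_r)u_r .$$

4) **Size of the path.** Interpolating between the mass $\rho$ and (5.1) gives $\|\bar c_t\|_{m/(m-2)}\le2\rho$. Consequently
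$$\|c_t\|\le2R,\qquad\|c_t-c_{t_j}\|\le4\rho\quad(t\in I_j). \tag{5.3}$$

For $y$ supported on block $j$, Hölder's inequality gives $\|y\|^2\le2\rho\,\tau(y^2/\bar c_s)$. Within a segment $\sigma$ starting at $s$, consider the inner product $\tau(yy'/\bar c_s)$. Each increment is orthogonal in it to the current function and to the earlier increments. Its squared length is therefore at most $\delta^2\rho(1+\delta^2)^{|\sigma|}\le e\delta^2\rho$. Hence, for all real coefficients $a_t$,
$$\Big\|\sum_{t\in\sigma}a_t(c_{t+1}-c_t)\Big\|\le3\rho\delta\|a\|_2. \tag{5.4}$$

5) **The answers agree with the final function.** Fix $t\in I_j$. The functions $u_r$ with $r\ge t$ are orthogonal to $x_t,c_0,\dots,c_t$. So the final $Q$, evaluated at the restricted minimizer, equals the returned value.

For a lower bound on $Q$, fix the extended multipliers in $\mathcal L$ and linearize $d(z)$, $\chi(\nu)$ and $\chi(\omega)$ at that minimizer. The resulting minorant has the form
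$$\text{const}+\langle s_t,x\rangle+\sum_r\lambda_rb_r+\sum_i\Big[\frac{d(y_i)}{\lambda_{t_i}}-\langle v_t,y_i\rangle\Big].$$
Minimization over $y_i$ lowers the coefficient $b_{t_i}$ by
$$\beta_i=\max\{\langle v_t,y\rangle-d(y):y\in V_i,\ \|y\|\le4\rho\}\ge0 .$$
Call the resulting coefficients $\tilde b_r$.

By first-order optimality, the restricted minimizer also minimizes this minorant among weights supported on $\{0,\dots,t\}$. It remains to show that $\tilde b_r\ge\min_{r'\le t}\tilde b_{r'}$ for $r>t$. The term $\rho^2[\cdots]$ changes a difference of two coefficients by at most $h$. Using (5.2), we distinguish three cases.

- Suppose that $r$ lies in a later phase. The spaces $V_i$ with $i>j$ are orthogonal to $v_t$, so $\tilde b_r=b_r$. The $\alpha$'s of phase $j$ sum to 1, which gives
$$b_r-b_t\ge1-\tfrac12-16R^2\ell-h\ge0 .$$
- Suppose that $r\in I_j$ and $\kappa_t=h$. Then $\tilde b_r-b_t\ge\kappa_t-h=0$.
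- Suppose that $r\in I_j$ and $\kappa_t=0$. By (5.2) and (5.3), the point $c_t-c_{t_j}$ is admissible in the definition of $\beta_j$. Hence
$$\tilde b_r-\tilde b_{t_j}\ge(D-1)h-h-d(c_t-c_{t_j})\ge(D-2)h-8m\rho^2\ge0 .$$

Thus the returned value is $f(x_t)$, and $s_t\in\partial f(x_t)$.

The restricted minimizer has $\lambda_T=0$, so $f(x_t)\ge0$. On the other hand, taking $\lambda_T=1$ gives
$$f(c_T)\le8R^2\ell+8\rho^2\ell-\tfrac12\le-\tfrac14 .$$

6) **Regularity.** Take two admissible triples $(x,\lambda,y)$ and $(x',\lambda',y')$. Let $\mathcal E_1$ be the quantity from Lemma 5 for the variables $y_j$. Let $\mathcal E_2$ be the corresponding quantity for the variables $\Lambda^\sigma$, with norm $\delta\|\cdot\|_2$ and $b=1$. The midpoint gap of $Q$ is at least
$$\tfrac18\big(\|z-z'\|^2+R^2\|\nu-\nu'\|_1^2+\rho^2\|\omega-\omega'\|_1^2+\mathcal E_1^2+\rho^2\mathcal E_2^2\big).$$

Write each $c_t$ as the start of its phase, plus the displacement to the start of its segment, plus the increments within that segment. Then (5.3), (5.4) and Lemma 5 give
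$$\|x-x'\|\le\|z-z'\|+2R\|\nu-\nu'\|_1+11\rho\|\omega-\omega'\|_1+\mathcal E_1+3\rho\mathcal E_2 .$$
By the Cauchy–Schwarz inequality, the gap is at least $\|x-x'\|^2/(8\cdot136)$. Hence $f$ is $\frac1{136}$-strongly convex.

Since $f\ge-\frac12$ and $f(c_T)\le-\frac14$, the minimizer of $f$ has norm at most 9. The blocks are disjoint, so $\sum A_j$ and $\sum B_j$ are each $M$-Lipschitz in $x$. Subgradients of $f$ at $x$ therefore have norm at most $2M+m(\|x\|+1)$. For large $m$, this is at most $3M$ on any ball of fixed absolute radius about the origin.

Take $x^0=0$, and let $g$ be $d$ minus a constant large enough that $g<0$ on $U$. Assumption A then holds.

We may assume that the method does not repeat queries, and we count its output as a final query. If it makes fewer than $T$ calls, its output has error at least $1/4>\varepsilon$. ∎

**Remark 3.** Theorems 3 and 4 determine the exponent $3/4$ for deterministic methods. They do not settle the remaining factor $\ln m$, the complexity of randomized methods, or the case in which queries are confined to an arbitrary set $X$.

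## References

1. B. T. Polyak. A general method of solving extremum problems. *Soviet Math. Dokl.* 8, 1967.
2. A. S. Nemirovski, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
3. A. Juditsky, A. Nemirovski. First-order methods for nonsmooth convex large-scale optimization, I. In *Optimization for Machine Learning*, MIT Press, 2011.
4. A. Juditsky, Yu. Nesterov. Primal-dual subgradient methods for minimizing uniformly convex functions. arXiv:1401.1792.
5. A. Bayandina, P. Dvurechensky, A. Gasnikov, F. Stonyakin, A. Titov. Mirror descent and convex optimization problems with non-smooth inequality constraints. arXiv:1710.06612.
6. F. S. Stonyakin, M. S. Alkousa, A. A. Titov. On some adaptive mirror descent algorithms for convex and strongly convex optimization problems with functional constraints. arXiv:1812.07639.
7. F. Stonyakin, A. Stepanov, A. Gasnikov, A. Titov. Mirror descent for constrained optimization problems with large subgradient values. arXiv:1908.00218.
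8. B. Grimmer, D. Li. Some primal-dual theory for subgradient methods for strongly convex optimization. arXiv:2305.17323.
9. L. Jiang, K. Tang, Z. Zhang. Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878.
10. M. S. Alkousa, F. S. Stonyakin. Lipschitz-free mirror descent methods for relatively strongly convex functions with/without absolute and relative inexactness. arXiv:2603.00014.
11. T. Loginov et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.
12. Y. Carmon et al. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.
13. H. Kosaki. Applications of the complex interpolation method to a von Neumann algebra: non-commutative $L^p$-spaces. *J. Funct. Anal.* 56, 1984.
14. I. Cuculescu. Martingales on von Neumann algebras. *J. Multivariate Anal.* 1, 1971.
15. N. Le Roux, M. Schmidt, F. Bach. A stochastic gradient method with an exponential convergence rate for finite training sets. *NIPS*, 2012.
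16. N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning* 66, 2007.
17. W. M. Koolen, T. van Erven. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.
18. J. A. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16, 2011.
19. A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
20. J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.* 3, 1981.
21. R. Bhatia. *Matrix Analysis.* Springer, 1997.
22. K. Ball, E. A. Carlen, E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115, 1994.
23. I. C. Gohberg, M. G. Krein. *Introduction to the Theory of Linear Nonselfadjoint Operators*, Chapter III. AMS, 1969.
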